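# The Price of Integrality in the Glivenko-Cantelli Problem: Mixed-Integer Recourse with a Continuous Noise Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many scenarios are needed to approximate an expected mixed-integer recourse function whose right-hand side depends on the first-stage decision in an arbitrary way. The right-hand side is assumed to contain an additive scalar noise factor with a bounded conditional density satisfying a mild tail condition. The recourse problem has either fixed rational matrices or a monotone value function that is Lipschitz up to bounded jumps. For each distribution, integrality multiplies the Rademacher sample size bound for linear recourse by a factor of order at most $1+\gamma/\varepsilon$, where $\varepsilon$ is the accuracy and $\gamma$ bounds the jumps. In general, no method can avoid this factor. For each bounded family of right-hand sides, we also determine the worst-case error over distributions and recourse problems up to constant factors, and show that the empirical measure is minimax optimal.

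**Key words:** Stochastic Programming, Mixed-Integer Recourse, Empirical Measures, Contraction Principle, Minimax Rates.

## 1 Introduction

A stochastic program is usually solved after its distribution has been replaced by a sample. Every scenario adds a copy of the second stage, so the required sample size matters most when that stage contains integer variables. We consider the problem

$$\min_{x\in X}\ [c(x)+F(x)],\qquad F(x)=\int f(x,\omega)P(d\omega), \tag{1.1}$$

where $\omega=(\xi,\zeta)$ consists of arbitrary data $\xi\in\Xi$ and a real random variable $\zeta$, and

$$f(x,\omega)=\Phi(b(x,\omega),\xi),\qquad b(x,\omega)=g(x,\xi)+\zeta e. \tag{1.2}$$

The vector $e\in\mathbb R^m$ is fixed. One may think of $\zeta$ as a common shock to demand. No structure is imposed on the dependence of $g$ on $x$, and $X$ may be infinite-dimensional. The function $\Phi$ is the optimal value of the second stage. We treat the fixed mixed-integer program

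$$\Phi(t)=\min\{q^Ty+q'^Ty' \mid Wy+W'y'=t,\ y\in\mathbb Z_+^{n_y},\ y'\in\mathbb R_+^{n_y'}\}, \tag{1.3}$$

as well as programs with inequality constraints and arbitrary random data,

$$\Phi(t,\xi)=\inf\{q(y,\xi)\mid w(y,\xi)\ge t,\ y\in Y(\xi)\}. \tag{1.4}$$

For an independent sample $\omega_1,\dots,\omega_n$ from $P$, put $F_n(x)=\frac1n\sum_{i}f(x,\omega_i)$ and

$$\Delta_n=E\sup_{x,x'\in X}\big[(F_n-F)(x)-(F_n-F)(x')\big]. \tag{1.5}$$

This quantity bounds the expected optimality gap of a minimizer of $c+F_n$. Together with the error at one point, it also bounds $E\sup|F_n-F|$.

Pflug, Ruszczyński and Schultz showed in [17] that uniform convergence passes from the right-hand sides to linear recourse functions. In [18] they noted that integer round-up breaks this implication. They obtained uniform convergence for (1.3) by requiring Talagrand's stability condition [20] for the sets $\{\omega: a^Tb(x,\omega)\le a_0\}$, and verified it for finite-dimensional families. This leaves open how the sampling error under integer recourse is related to the complexity of $b$ itself.

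We answer this question when $\zeta$ has a bounded conditional density satisfying the tail condition (3.3). Proposition 3.3 shows that (1.3) and (1.4) then have, under further assumptions stated there, a regularity property with two constants $L$ and $\gamma$. The constant $\gamma$ can be taken to be the integrality gap. There are two main results for regular models.

The first concerns a fixed distribution. Let $r_k$ be the Rademacher average of $g$ for $k$ observations. For linear recourse, $\Delta_n$ is at most a constant times $Lr_n$. Theorem 3.1 gives

$$\Delta_n\le 8\gamma\,\frac kn+64Lr_k\qquad(1\le k\le n).$$

Thus a sample size $k$ that this bound certifies for linear recourse has to be multiplied only by a factor of order $1+\gamma/\varepsilon$. By Corollary 4.7, the factor cannot be improved.

The second result concerns the worst distribution. With every bounded family of right-hand sides we associate an explicit number $\beta_n$. Theorem 4.2 shows that $\Delta_n$ is of order at most $\beta_n$ for all regular models. For a particular one-row integer program, every decision rule has a worst-case optimality gap of order at least $\beta_n$. No logarithmic factors are lost, and no growth condition on the family is needed.

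We now comment on related work. Exponential bounds and limit theorems for integer recourse with finite-dimensional linear right-hand sides are given in [1, 10]. Rates for nonsmooth integrands under Vapnik-Červonenkis conditions appear in [16]. The paper [6] treats integer first-stage variables with Lipschitz integrands.

For general families, the standard device is to enclose a discontinuous function between Lipschitz functions, as in [12], and apply the contraction principle [13]. This gives an error of order $\sqrt{r_n}$. If $r_k=k^{-1/2}$, the resulting sample size is $\varepsilon^{-4}$, whereas Theorem 3.1 gives $\varepsilon^{-3}$.

The exponent 3, and the special role of observations close to a jump, are known from Gaussian hyperplane tessellations [7, 8]. Level sets of functions with bounded densities and exponential tails are studied in [3]. The exponent $1/(p+1)$ in Corollary 4.6 is classical for subgraphs of smooth functions [9]. We know of no earlier version of Theorem 3.1 or Theorem 4.2 for arbitrary families.

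Our proofs use several existing ideas. Conditions on mean oscillation are familiar from bracketing theory [2]. Replacing one summand at a time is the method of Meir and Zhang [15] and Maurer [14]. Splitting a process at a critical net goes back to Giné and Zinn [11]. The main new steps are the comparison with a randomly thinned linear process in Lemma 3.2 and the reduction to $\beta_n$ in Proposition 4.5.

Section 2 lists the tools. Section 3 treats a fixed distribution and Section 4 the worst case. Section 5 discusses the scope of the results.

## 2 Prerequisites on empirical means and value functions

Throughout, $\|\cdot\|$ is the maximum norm, and $C,c$ denote positive absolute constants that may change from line to line. The letters $\sigma$ and $\boldsymbol\sigma$ denote independent random signs and vectors of $m$ such signs.

We assume that $X$ is a Borel subset of a Polish space and that $g$ and $\Phi$ are jointly measurable. All suprema below are then measurable after completion. We also assume that $\sup_x\|g(x,\xi)\|$ is integrable, and that $f(x,\cdot)$ is integrable for some $x$.

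We often use the following consequence of Jensen's inequality: adding an independent centered process cannot decrease an expected supremum.

**Definition 2.1.** The *Rademacher average* of the right-hand sides is

$$r_k=\frac1k\,E\sup_{x\in X}\sum_{i=1}^k\boldsymbol\sigma_i^Tg(x,\xi_i).$$

The sequence $kr_k$ is nondecreasing and subadditive. Terms of $g$ that do not depend on $x$ have no effect on it. Symmetrization ([22], Section 2.3), applied to $F_n-F$ and to $F-F_n$, gives

$$\Delta_n\le\frac4n\,E\sup_{x\in X}\sum_{i=1}^n\sigma_if(x,\omega_i). \tag{2.1}$$

**Definition 2.2.** Let $L>0$ and $\gamma\ge0$. A random function $\varphi:\mathbb R^m\to\mathbb R$ is *$(L,\gamma)$-regular* if, for all $t,t'\in\mathbb R^m$ and $\rho\ge0$,

$$|\varphi(t)-\varphi(t')|\le L\|t-t'\|+\gamma, \tag{2.2}$$

$$E\,\mathrm{osc}(\varphi,t,\rho)\le L\rho,\qquad\text{where }\ \mathrm{osc}(\varphi,t,\rho)=\sup_{\|u-t\|\le\rho}|\varphi(u)-\varphi(t)|. \tag{2.3}$$

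The model (1.2) is $(L,\gamma)$-regular if, for almost every $\xi$, the function $t\mapsto\Phi(t+\zeta e,\xi)$ is $(L,\gamma)$-regular under the conditional law of $\zeta$ given $\xi$.

An $L$-Lipschitz value function, such as that of a linear program, yields an $(L,0)$-regular model.

Let $\mathcal G$ be a family of real functions. A finite set is *$t$-shattered* if there are levels $h(z)$ such that, for each subset, some member of $\mathcal G$ is at least $h+t$ on the subset and at most $h$ on the remaining points. Let $\mathrm{fat}(t)$ be the largest size of such a set. Let $D(t)$ be the logarithm of the largest size of a $t$-separated subset of $\mathcal G$ in $L_2(\mu)$, over all finitely supported probability measures $\mu$. For every such $\mu$, the family has a $t$-net with at most $\exp D(t)$ members.

**Theorem 2.3.** ([19], Theorem 1.3). *Let $a>1$, and let $w$ be finite, nonincreasing and left-continuous, with $w(at)\le w(t)/4$ and $\mathrm{fat}(t)\le w(t)$ for all $t>0$. Then $D(t)\le C_a\,w(ct)$, where $C_a$ depends only on $a$.*

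In [19] the hypothesis is $\mathrm{fat}(at)\le\mathrm{fat}(t)/2$, and the conclusion is $D(t)\le C_a\mathrm{fat}(ct)$. Our form follows by applying this to the product of $\mathcal G$ with a box, on a disjoint domain, whose shattering dimension is $\lfloor w\rfloor$.

For a finite pseudometric space $(T,d)$, put

$$\Gamma(T,d)=\inf\max_{v\in T}\sum_{j\ge0}2^{j/2}d(v,T_j),$$

where the infimum is over subsets $T_j\subset T$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. Up to constants, this is Talagrand's $\gamma_2$-functional.

**Theorem 2.4.** ([21]).

*(i) If $(Z_v)_{v\in T}$ is centered and $E\exp(\lambda(Z_v-Z_w))\le\exp(\lambda^2d(v,w)^2)$ for $|\lambda|\le1$, then $E\max_vZ_v\le C(\Gamma(T,d)+\log|T|)$.*

*(ii) For finite $T\subset[0,1]^N$,*
$$\Gamma(T,\|\cdot\|_2)\le C\Big(E\max_{v\in T}\sum_i\sigma_iv_i+\log|T|\Big).$$

Part (i) is the generic chaining bound for two distances. We recall why (ii) holds. By the majorizing measure theorem, $\Gamma$ is bounded by a constant times the corresponding Gaussian maximum. Split each Gaussian variable $G$ at a level $M$. By contraction, the bounded parts contribute at most $M$ times the Rademacher maximum. By (i), the other parts contribute at most $C(\eta\Gamma+\log|T|)$, where $\eta^2=E\cosh(G1_{\{|G|>M\}})-1$. For large $M$, the term $\eta\Gamma$ is absorbed.

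If $Y$ is a supremum of sums of independent $\{0,1\}$-valued variables, the $i$-th summands all being functions of the $i$-th of $n$ independent observations, then $Y$ is self-bounding. Hence ([5], Theorem 6.12)

$$\log E\exp Y\le2EY. \tag{2.4}$$

Finally, we need the structure of (1.3), which originates in [4].

**Proposition 2.5.** ([18], Proposition 2.5). *Let $W,W'$ be rational. Assume that (1.3) is feasible for every $t$ and that its linear relaxation is dual feasible. Let $\mathcal C=W'(\mathbb R_+^{n_y'})$. There are constants $\gamma_1,\gamma_2,N_0,N_1$ and a countable partition of $\mathbb R^m$ into cells such that:*

*(i) each cell is a translate of $\mathcal C$ with at most $N_0$ translates of $\mathcal C$ removed;*

*(ii) each ball of radius 1 meets at most $N_1$ cells;*

*(iii) $\Phi$ is $\gamma_1$-Lipschitz on each cell, and $|\Phi(t)-\Phi(t')|\le\gamma_1\|t-t'\|+\gamma_2$ for all $t,t'$.*

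## 3 Uniform convergence for a fixed distribution

**Theorem 3.1.** *If the model (1.2) is $(L,\gamma)$-regular, then*

$$\Delta_n\le8\gamma\,\frac kn+64Lr_k\qquad\text{for all }1\le k\le n. \tag{3.1}$$

*In particular, $\Delta_n\le\varepsilon$ whenever $r_k\le\varepsilon/(128L)$ and $n\ge k(1+16\gamma/\varepsilon)$.*

The proof replaces each discontinuous summand by a linear one that is present with probability $\delta$ and is amplified by $1/\delta$.

**Lemma 3.2.** *Let $a:X\to\mathbb R$ and $v:X\to\mathbb R^m$ be bounded. Let $\varphi$ be $(L,\gamma)$-regular with integrable values, and let $\theta$ be a Bernoulli variable with mean $\delta\in(0,1]$. If $\varphi,\theta,\sigma,\boldsymbol\sigma$ are independent, then*

$$E\sup_x\big[a(x)+\sigma\varphi(v(x))\big]\le2\delta\gamma+E\sup_x\Big[a(x)+\frac{8L}\delta\,\theta\,\boldsymbol\sigma^Tv(x)\Big]. \tag{3.2}$$

**Proof.** After an arbitrarily small change of $a$ at one point and the subtraction of a constant, we may assume that $a\le0$ and $a(x_0)=0$ for some $x_0$. Put $v_0=v(x_0)$. We may replace $\varphi(v)$ by $\varphi(v)-\varphi(v_0)$ on the left and $v$ by $v-v_0$ on the right, since the subtracted terms have mean zero. Set

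$$r(x)=\|v(x)-v_0\|,\qquad S=\sup_x[\delta a(x)+Lr(x)]\ge0,\qquad\rho=(S+\delta\gamma)/L.$$

If $a(x)\ge-\gamma$, then $r(x)\le\rho$, and the left bracket is at most $\mathrm{osc}(\varphi,v_0,\rho)$. If $a(x)<-\gamma$, then by (2.2) it is at most

$$a(x)+\gamma+Lr(x)\le\delta(a(x)+\gamma)+Lr(x)\le S+\delta\gamma.$$

By (2.3), the left side of (3.2) is therefore at most $2(S+\delta\gamma)$.

The supremum on the right is always nonnegative, because of $x_0$. Fix $x$. With probability at least $1/4$ we have $\boldsymbol\sigma^T(v(x)-v_0)\ge r(x)$: it suffices that a largest coordinate gets the right sign and that the remaining sum is nonnegative. So, with probability at least $\delta/4$, the supremum is at least

$$a(x)+\frac{8L}\delta r(x)\ge\frac8\delta\big(\delta a(x)+Lr(x)\big).$$

Its expectation is thus at least $2S$, which proves (3.2). □

**Proof of Theorem 3.1.** Condition on $\xi_1,\dots,\xi_n$. The functions $\varphi_i(t)=\Phi(t+\zeta_ie,\xi_i)$ are then independent and $(L,\gamma)$-regular, and $f(x,\omega_i)=\varphi_i(g(x,\xi_i))$. Put $\delta=k/n$. Apply Lemma 3.2 for $i=1,\dots,n$ in turn, each time conditioning on the other summands and calling their sum $a(x)$. After averaging over the $\xi_i$ we get

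$$E\sup_x\sum_i\sigma_if(x,\omega_i)\le2\gamma k+\frac{8Ln}k\,E\sup_x\sum_i\theta_i\boldsymbol\sigma_i^Tg(x,\xi_i).$$

The number $J=\sum_i\theta_i$ has mean $k$. By monotonicity and subadditivity of $jr_j$, the last expectation is at most $E\lceil J/k\rceil\,kr_k\le2kr_k$. Now use (2.1). □

We next verify regularity for recourse problems. Suppose that $\zeta$ has a conditional density $p(\cdot\mid\xi)$ and that, for some $\ell,\kappa>0$,

$$\sum_{j\in\mathbb Z}\ \sup_{j\ell\le z\le(j+1)\ell}p(z\mid\xi)\le\kappa\quad\text{a.s.} \tag{3.3}$$

This holds for uniformly bounded densities that are unimodal or are supported in intervals of bounded length.

**Proposition 3.3.** *Assume (3.3).*

*(i) Let $e=(1,\dots,1)^T$, and let $\Phi(\cdot,\xi)$ be nondecreasing in each coordinate, as in (1.4). If $|\Phi(t,\xi)-\Phi(t',\xi)|\le L_0\|t-t'\|+\gamma$ for all $t,t',\xi$, then the model is $(L,\gamma)$-regular with $L=2\kappa(L_0\ell+\gamma)$.*

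*(ii) Let $\Phi$ be as in Proposition 2.5, and let $e$ be parallel to no facet of $\mathcal C$. Then the model is $(\gamma_1+C'\kappa,\gamma_2)$-regular, where $C'$ depends only on $e$, $\ell$ and the data of (1.3).*

**Proof.** (i) Since $\kappa\ell\ge1$, we have $L\ge L_0$, and (2.2) holds. Fix $t,\xi$ and put $\psi(z)=\Phi(t+ze,\xi)$. By monotonicity, the oscillation in (2.3) is at most $\psi(\zeta+\rho)-\psi(\zeta-\rho)$. For any $\alpha$,

$$\int_\alpha^{\alpha+\ell}[\psi(z+\rho)-\psi(z-\rho)]\,dz=\int_{-\rho}^{\rho}[\psi(\alpha+\ell+z)-\psi(\alpha+z)]\,dz\le2\rho(L_0\ell+\gamma).$$

Summing over the intervals in (3.3) gives (2.3).

(ii) Condition (2.2) is part of Proposition 2.5. The cone $\mathcal C$ has full dimension, because countably many translates cover $\mathbb R^m$. As $z$ ranges over an interval of length $\ell$, the point $t+ze$ visits a bounded number of cells, uniformly in $t$ and in the interval. The boundaries of these cells lie in a bounded number of hyperplanes parallel to facets of $\mathcal C$.

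The ball of radius $\rho$ about $t+ze$ meets such a hyperplane, with normal $\nu$, only for $z$ in an interval of length $2\rho\|\nu\|_1/|\nu^Te|$. If it meets none of them, it lies in one cell, and the oscillation is at most $\gamma_1\rho$. Otherwise the oscillation is at most $\gamma_1\rho+\gamma_2$. By (3.3), its mean is at most $(\gamma_1+C'\kappa)\rho$. □

Part (i) does not require rational or deterministic recourse data, and the number of integer variables plays no role. Its hypothesis holds if $\Phi$ exceeds an $L_0$-Lipschitz relaxation by at most $\gamma$. It also holds, with $L_0=0$ and $\gamma=1$, for the indicator of infeasibility of the constraints in (1.4).

**Corollary 3.4.** *Let the model be regular. If the empirical means of $g(x,\cdot)$ converge almost surely and uniformly in $x$, then so do those of $f(x,\cdot)$.*

**Proof.** Because of the integrable envelope, the convergence for $g$ also holds in mean. Desymmetrization gives $r_k\to0$. By (3.1), $\Delta_n\to0$, and hence $E\sup|F_n-F|\to0$. This supremum is a reversed submartingale ([22], Section 2.4), so it tends to zero almost surely. □

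**Remark 3.5.** Let $b(x,\omega)=h(\omega)-T(\omega)x$, with $X$ contained in a Euclidean ball of radius $R$ about the origin. Suppose that $h$ is nondegenerate normal and independent of the other data. Then $h=h'+\zeta e$ with $\zeta$ normal and independent of $h'$, for any $e\ne0$. Including $h'$ in $\xi$ gives (3.3). With the Frobenius norm $\|T\|_F$, we have $r_k\le R(E\|T\|_F^2/k)^{1/2}$. For the recourse problems of Proposition 3.3, a sample size of order

$$\Big(1+\frac{L^2R^2E\|T\|_F^2}{\varepsilon^2}\Big)\Big(1+\frac\gamma\varepsilon\Big)$$

therefore ensures $\Delta_n\le\varepsilon$, whatever the dimension of $x$.

## 4 The exact order of the worst-case error

Divide $[0,1]$ into $K$ equal intervals. For $u\in[0,1]$, let

$$\chi_c(u)=\min\{1,(Ku-c+1)_+\},\qquad c=1,\dots,K,$$

be the fraction of the $c$-th interval that lies below $u$. Then $\sum_c|\chi_c(u)-\chi_c(u')|=K|u-u'|$. At most two of these terms lie strictly between 0 and 1, so

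$$K|u-u'|-2\le\sum_c(\chi_c(u)-\chi_c(u'))^2\le K|u-u'|. \tag{4.1}$$

**Definition 4.1.** For a family $\mathcal G$ of functions $\Xi\to[0,1]$, put

$$\beta_n(\mathcal G)=\sup\ \frac1{kK}\,E\sup_{g\in\mathcal G}\sum_{i=1}^k\sum_{c=1}^K\sigma_{ic}\,\chi_c(g(z_i)). \tag{4.2}$$

The outer supremum is over all positive integers $k,K$ with $kK\ge n$ and all $z_1,\dots,z_k\in\Xi$, repetitions allowed.

The choice $K=1$ gives the ordinary Rademacher average. The effect of integrality is that all other values of $K$ must be admitted as well.

**Theorem 4.2.** *Let $g$ take values in $[0,1]^m$, and put $\mathcal G_j=\{g_j(x,\cdot):x\in X\}$.*

*(i) Every $(L,\gamma)$-regular model satisfies*
$$\Delta_n\le C(L+\gamma)\sum_{j=1}^m\beta_n(\mathcal G_j).$$

*(ii) Let $m=1$, $b=g(x,\xi)-\zeta$ and*
$$\Phi(t)=\min\{y'\mid 2y_1-2y_2-y'=t,\ y\in\mathbb Z_+^2,\ y'\ge0\}=2\lceil t/2\rceil-t. \tag{4.3}$$
*Let $\mathcal P$ consist of all laws under which $\zeta$ has a conditional density bounded by 1 and supported in $[0,2]$. Every $P\in\mathcal P$ gives a $(5,2)$-regular model. Every possibly randomized rule $\hat x_n$ based on $n$ observations satisfies*
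$$\sup_{P\in\mathcal P}\ E\big[F(\hat x_n)-\inf_XF\big]\ge c\,\beta_n(\mathcal G_1).$$

For (4.3), the minimax optimality gap and the worst-case value of $\Delta_n$ thus both equal $\beta_n(\mathcal G_1)$ up to absolute constants. The proof needs two lemmas and an estimate for the basic rounding process. We write $\beta_n=\beta_n(\mathcal G)$.

**Lemma 4.3.** *If $\mathcal G$ $t$-shatters $d\ge1$ points, then $\beta_n\ge\frac19\min\{t,\sqrt{td/n}\}$.*

**Proof.** Here $t\le1$. Take $K=\lceil2/t\rceil\le3/t$, and repeat each point $l=\lceil n/(dK)\rceil$ times. Then $l\le\max\{1,nt/d\}$.

For each shattered point $z$, the gap $[h(z),h(z)+t]$ contains one of the $K$ intervals. By Jensen's inequality, we may discard the terms of (4.2) that belong to all other intervals. The $d$ remaining values of $\chi_c$ can be set to 0 or 1 at will. The positive part of a sum of $l$ signs has mean at least $\sqrt{l/8}$. Hence

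$$\beta_n\ge\frac{d\sqrt{l/8}}{dlK}\ge\frac t{9\sqrt l}.\qquad\square$$

**Lemma 4.4.** *Let $\Psi\subset[0,1]^n$. Suppose that, for every probability measure $\mu$ on $\{1,\dots,n\}$, it contains an $\eta$-net in $L_2(\mu)$ with at most $\exp H$ members. Let $\theta_i$ be independent Bernoulli variables with mean $p$. Then both*

$$E\sup_{\psi\in\Psi}\sum_i(\theta_i-8p)\psi_i^2\qquad\text{and}\qquad E\sup_{\psi\in\Psi}\sum_i(p-8\theta_i)\psi_i^2$$

*are at most $6H+16pn\eta^2$.*

**Proof.** Let $\theta'$ be an independent copy of $\theta$. By Jensen's inequality, both quantities are at most $E\sup_\psi\sum_i(\theta_i-8\theta_i')\psi_i^2$. Condition on the sums $m_i=\theta_i+\theta_i'$, and take a net for the measure proportional to $(m_i)$. If $\psi'$ approximates $\psi$, then

$$\tfrac12\psi_i'^2-(\psi_i-\psi_i')^2\le\psi_i^2\le2\psi_i'^2+2(\psi_i-\psi_i')^2,$$

and consequently

$$\sum_i(\theta_i-8\theta_i')\psi_i^2\le\sum_i(2\theta_i-4\theta_i')\psi_i'^2+8\eta^2\sum_im_i.$$

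The last term has mean $16pn\eta^2$. Given the $m_i$, each coefficient $2\theta_i-4\theta_i'$ is either a nonpositive constant or takes the values $2$ and $-4$ with equal probability. For $0\le u\le1$ we have $\frac12(\exp(u/3)+\exp(-2u/3))\le1$. So the exponential of one sixth of the first sum on the right has conditional mean at most 1. Its expected maximum over the net is therefore at most $6H$. □

**Proposition 4.5.** *Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. There is an absolute constant $C_1$ such that, for all $z_1,\dots,z_n\in\Xi$,*

$$E\sup_{g\in\mathcal G}\sum_{i=1}^n\sigma_i1_{\{U_i\le g(z_i)\}}\le C_1n\beta_n.$$

**Proof.** Let $V=\{(g(z_i))_{i\le n}:g\in\mathcal G\}$ and $Z_v=\sum_i\sigma_i1_{\{U_i\le v_i\}}$. Unless stated otherwise, $L_2$-distances refer to the uniform measure on $\{1,\dots,n\}$.

*Step 1: entropy.* Put $\delta_0=9\beta_n$. If $\delta_0<1/n$, Lemma 4.3 with $d=1$ shows that each coordinate of $V$ ranges over an interval of length at most $\delta_0$. Then $E\sup_vZ_v\le n\delta_0$.

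Assume now that $\delta_0\ge1/n$. By Lemma 4.3, the shattering dimension of $V$ is at most $n\delta_0^2/t$ for $t>\delta_0$. For $t\le\delta_0$ it is at most $n\le(n\delta_0^2+n\delta_0)/t$. Apply Theorem 2.3 to this majorant, with $a=4$. We obtain an absolute constant $C_2\ge1$ such that, whenever $\delta\ge C_2\delta_0$, the entropy of $V$ satisfies

$$D(s)\le n\delta^2/s\qquad\text{for all }s\ge\delta. \tag{4.4}$$

If $C_2\delta_0>1$, the trivial bound $Z_v\le n$ finishes the proof. Otherwise choose $\delta=1/K$, with $K$ an integer and $C_2\delta_0\le\delta\le2C_2\delta_0$. Then $n\delta\ge1$, and it suffices to show that $E\sup_vZ_v\le Cn\delta$. Let $\mathcal N\subset V$ be a $\delta$-net with $\log|\mathcal N|\le n\delta$.

*Step 2: decomposition by scales.* In sums below, $t$ runs through $\delta,2\delta,4\delta,\dots$. Put $\psi_t(u)=\min\{1,|u|/t\}$. Summing geometric series gives

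$$\sum_tt\,\psi_t(u)^2\le4|u|,\qquad|u|\le\delta+\sum_{t\le\tau}t\,\psi_t(u)^2+\frac{u^2}\tau, \tag{4.5}$$

for any $\tau$ among these scales. By (4.4), the set of vectors $(\psi_t(v_i-w_i))_i$ with $v,w\in V$ satisfies the hypothesis of Lemma 4.4 with $\eta=2s/t$ and $H=2n\delta^2/s$, for every $s\ge\delta$. Thus both expectations in that lemma are at most

$$12n\delta^2/s+64pns^2/t^2. \tag{4.6}$$

*Step 3: oscillation around the net.* For $\pi\in\mathcal N$, let $Y_\pi$ be the largest value of

$$\#\{i:|U_i-\pi_i|\le|v_i-\pi_i|\}$$

over all $v\in V$ within distance $\delta$ of $\pi$. For these $v$ we have $|Z_v-Z_\pi|\le Y_\pi$.

Let $\theta_i^t$ indicate that $U_i$ lies in a fixed subinterval of $[0,1]$ of length $p_t=\min\{4t,1\}$ containing $[\pi_i-2t,\pi_i+2t]\cap[0,1]$. Either $|v_i-\pi_i|\le\delta$, or $t<|v_i-\pi_i|\le2t$ for some scale $t$. The count above is therefore at most

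$$\#\{i:|U_i-\pi_i|\le\delta\}+\sum_t\sum_i\theta_i^t\,\psi_t(v_i-\pi_i)^2.$$

Write $\theta_i^t=(\theta_i^t-8p_t)+8p_t$. By (4.5), the terms $8p_t$ contribute at most $128\sum_i|v_i-\pi_i|\le128n\delta$. For the other terms use (4.6) with $s=\delta^{2/3}t^{1/3}$. This gives

$$EY_\pi\le130n\delta+Cn\delta\sum_t(\delta/t)^{1/3}\le Cn\delta.$$

By (2.4),

$$E\max_{\pi\in\mathcal N}Y_\pi\le\log|\mathcal N|+2\max_\pi EY_\pi\le Cn\delta. \tag{4.7}$$

*Step 4: passage to a subsample.* Theorem 2.4 (i) applies to $Z$ with $d(v,w)^2=\sum_i|v_i-w_i|$. In view of (4.7), it remains to prove that $\Gamma(\mathcal N,d)\le Cn\delta$.

Let $\theta_i$ be independent Bernoulli variables with mean $\delta$. Put $I=\{i:\theta_i=1\}$ and

$$d_I(v,w)^2=\sum_{i\in I}\sum_{c=1}^K(\chi_c(v_i)-\chi_c(w_i))^2,\qquad Q_t=\sup_{v,w\in V}\sum_i\Big(1-\frac{8\theta_i}\delta\Big)\psi_t(v_i-w_i)^2.$$

Then $Q_t\ge0$, and (4.6) with $s=\delta^{1/3}t^{2/3}$ gives $EQ_t\le Cn(\delta/t)^{2/3}$.

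Suppose that $v,w$ have $L_2$-distance at most $2^{l+1}\delta$, where $l\ge0$ is an integer. Apply (4.5) with $\tau=4^l\delta$, and then (4.1):

$$d(v,w)^2\le5n\delta+\sum_{t\le\tau}tQ_t+32K\sum_{i\in I}|v_i-w_i|\le32\,d_I(v,w)^2+A_l. \tag{4.8}$$

Here $A_l=5n\delta+64|I|+\sum_{t\le4^l\delta}tQ_t$, so that $EA_l\le Cn\delta\,4^{l/3}$.

Let $J$ be the least integer with $2^J\ge2n\delta$. By (4.4), for $0\le j<J$ the set $\mathcal N$ has a partition $\mathcal B_j$ into at most $\exp(2^{j-1})$ sets of $L_2$-diameter at most $2^{J-j+1}\delta$. In particular, $\mathcal B_0$ has one member.

Let $(T_j)$ be an optimal sequence for $\Gamma(\mathcal N,d_I)$. Classify the points of $\mathcal N$ by their member of $\mathcal B_j$ and by a $d_I$-nearest point of $T_j$. There are at most $2^{2^{j+1}}$ classes. From each class choose a point closest to its associated point of $T_j$, and let these choices form $T_{j+1}'$. Every $v$ is within $d_I$-distance $2d_I(v,T_j)$ of its representative. By (4.8),

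$$d(v,T_{j+1}')\le C\,d_I(v,T_j)+A_{J-j}^{1/2}.$$

Put $T_0'=T_1'$, which is a single point, and $T_j'=\mathcal N$ for $j>J$. Since $2^J<4n\delta$, taking expectations yields

$$\Gamma(\mathcal N,d)\le C\,E\Gamma(\mathcal N,d_I)+Cn\delta\sum_{l\ge1}2^{-l/2}2^{l/3}\le C\,E\Gamma(\mathcal N,d_I)+Cn\delta. \tag{4.9}$$

*Step 5: comparison with $\beta_n$.* By Theorem 2.4 (ii),

$$\Gamma(\mathcal N,d_I)\le C\,E_\sigma\max_{v\in\mathcal N}\sum_{i\in I}\sum_c\sigma_{ic}\chi_c(v_i)+Cn\delta.$$

Put $k=\lceil n\delta\rceil$, so that $n\le kK\le2n$. Split $I$ into $\lceil|I|/k\rceil$ groups of size at most $k$. By Jensen's inequality and (4.2), each group contributes at most $kK\beta_n$ to the expected maximum. The expected number of groups is at most 2. Hence $E\Gamma(\mathcal N,d_I)\le Cn\delta$, and (4.9) completes the proof. □

**Proof of Theorem 4.2.** (i) Put $\Lambda=L+\gamma$ and $\psi(v)=\sum_{j=1}^m\sigma_j1_{\{U_j\le v_j\}}$. In the setting of Lemma 3.2, with $v$ taking values in $[0,1]^m$, we claim that

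$$E\sup_x[a(x)+\sigma\varphi(v(x))]\le E\sup_x[a(x)+5\Lambda\psi(v(x))]. \tag{4.10}$$

Normalize at $x_0$ as in that lemma, and let $\rho=\sup\{r(x):a(x)\ge-\Lambda\}$. By (2.2), points with $a(x)<-\Lambda$ give a negative value on the left. So the left side is at most $E\,\mathrm{osc}(\varphi,v_0,\rho)\le L\rho$.

If $a(x)\ge-\Lambda$, then $\psi(v(x))-\psi(v_0)\ge1$ with probability at least $r(x)/4$. Indeed, it suffices that a largest coordinate contributes $+1$ and that the remaining symmetric sum is nonnegative. On this event the right supremum is at least $4\Lambda$, and it is always nonnegative. The right side is thus at least $\Lambda\rho$, which proves (4.10).

Now condition on the $\xi_i$ and apply (4.10) to each summand in (2.1). Bound the supremum of the sum over $j$ by the sum of the suprema, and use Proposition 4.5.

(ii) The function (4.3) takes values in $[0,2)$. Its oscillation over a ball of radius $\rho$ is at most $\rho$, unless the ball contains a jump. That event has conditional probability at most $2\rho$. This gives $(5,2)$-regularity.

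Write $\beta_n=\beta_n(\mathcal G_1)$. Choose $K$ and points in (4.2) that give a value of at least $\beta_n/2$. Repeat each point $M=\lceil32C_1^2\rceil$ times, and call the resulting list $z_1,\dots,z_k$. Then $kK\ge Mn$. Put

$$S_\sigma(x)=\frac1{kK}\sum_{i,c}\sigma_{ic}\chi_c(g(x,z_i)).$$

A sum of $M$ signs has mean absolute value at least $\sqrt{M/2}$, and its sign may be taken independent of its absolute value. By symmetry and Jensen's inequality,

$$E\inf_xS_\sigma(x)\le-\beta_n/\sqrt{8M}. \tag{4.11}$$

For each sign array $\sigma$, define $P_\sigma\in\mathcal P$ as follows. Choose $(i,c)$ uniformly, put $\xi=z_i$, and let $U$ be uniform on the $c$-th interval. Put $\zeta=U$ if $\sigma_{ic}=1$, and $\zeta=U+1$ otherwise. Almost surely,

$$\Phi(g-\zeta)=2\cdot1_{\{\zeta<g\}}-g+\zeta.$$

Hence, under $P_\sigma$, the function $F$ equals $S_\sigma$ plus a term independent of $x$.

Draw $\sigma$ at random, and let $(i_j,c_j,U_j)$, $j\le n$, generate the sample. Given these variables and the signs $\sigma_{i_jc_j}$, the remaining signs are centered and independent of $\hat x_n$. They contribute nothing to $ES_\sigma(\hat x_n)$. Using symmetry, and adding fresh signs for repeated pairs, we obtain

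$$-ES_\sigma(\hat x_n)\le\frac1{kK}E\sup_x\sum_{j=1}^n\sigma_j\chi_{c_j}(g(x,z_{i_j}))\le\frac1{kK}E\sup_x\sum_{j=1}^n\sigma_j1_{\{U_j\le g(x,z_{i_j})\}}.$$

The second inequality is Jensen's inequality, conditionally on the pairs $(i_j,c_j)$ and the signs. The $U_j$ are uniform on $[0,1]$ and independent of the $i_j$. By Proposition 4.5, the last expression is at most $C_1\beta_n/M$.

Together with (4.11), this shows that the optimality gap, averaged over $\sigma$, is at least

$$\beta_n\big((8M)^{-1/2}-C_1/M\big)\ge\tfrac12(8M)^{-1/2}\beta_n.$$

Some $P_\sigma$ attains at least this average. □

The number $\beta_n$ is easily evaluated when the shattering dimension grows polynomially.

**Corollary 4.6.** *Suppose that $\mathrm{fat}(t)$ lies between two positive multiples of $t^{-p}$ for all sufficiently small $t$. Up to constants independent of $n$, the number $\beta_n$ equals $n^{-1/2}$ if $0<p<1$, and $n^{-1/(p+1)}$ if $p>1$.*

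**Proof.** The lower bounds follow from Lemma 4.3, with $t$ fixed or of order $n^{-1/(p+1)}$. Theorem 2.3 shows that $D(t)$ is at most a multiple of $t^{-p}$.

Consider the process in (4.2), including the factor $1/(kK)$. If two functions have $L_2$-distance at most $t$ on the points $z_i$, their increment is bounded by $t$. By (4.1), it is also subgaussian with variance parameter at most $t/n$. Chaining over dyadic $t\in[\tau,1]$ gives

$$\beta_n\le C\Big(\tau+n^{-1/2}\sum_t\sqrt{tD(t)}\Big).$$

Let $\tau\to0$ if $p<1$, and take $\tau$ of order $n^{-1/(p+1)}$ if $p>1$. □

For linear recourse, the usual entropy integral gives the rate $n^{-1/2}$ for all $p<2$, and $n^{-1/p}$ for $p>2$. Integrality therefore moves the threshold for the rate $n^{-1/2}$ from $p=2$ to $p=1$.

**Corollary 4.7.** *Let $\gamma>0$ and $0<\varepsilon\le c\min\{\gamma,1\}$. There is a family of $(5,\gamma)$-regular models of the form (1.3), with one row, $b=h-Tx$, convex compact $X$ and $r_k\le k^{-1/2}$, for which every decision rule needs $n\ge c\gamma\varepsilon^{-3}$ observations to guarantee an expected optimality gap of at most $\varepsilon$.*

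**Proof.** Let $t\le\min\{\gamma/2,1\}$ and $d=\lfloor t^{-2}\rfloor$. Take

$$X=\{x\in[0,\gamma/2]^d:\|x\|_2\le1\},\qquad b=\xi^Tx-\zeta,\qquad\Phi(u)=\gamma\lceil u/\gamma\rceil-u,$$

where $\xi$ ranges over the coordinate vectors. Then $r_k\le k^{-1/2}$, and the $d$ coordinate vectors are $t$-shattered. After division by $\gamma/2$, this is the model of Theorem 4.2 (ii). That theorem and Lemma 4.3 give a worst-case gap of at least

$$c'\min\{t,\sqrt{\gamma/(tn)}\}$$

for an absolute constant $c'>0$. Choose $t=2\varepsilon/c'$. □

For these models, Theorem 3.1 shows that $C\gamma\varepsilon^{-3}$ observations suffice. With the same right-hand sides and a 1-Lipschitz recourse function, $C\varepsilon^{-2}$ observations suffice.

## 5 Concluding remarks

For regular models, the sampling error can be bounded directly from the right-hand sides. For a given distribution the bound involves $r_k$, whose evaluation requires no second-stage problem to be solved. In the worst case, the order of the error is given by $\beta_n$. The constants in the upper bound depend on the recourse problem through $L$ and $\gamma$, and we have not optimized the dependence on the number of rows.

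Some assumption such as the noise factor is necessary. Let $\xi$ be uniform on $[0,1]$, and let $g$ range over the functions $j^{-1}1_A$, where $j\in\mathbb N$ and $A$ is a union of at most $j$ intervals. The empirical means of these functions converge uniformly, while those of $\lceil g\rceil=1_A$ do not. Corollary 3.4 therefore complements the theorem of [18], which needs no density but assumes stability of the level sets.

The lower bounds are worst-case statements and use conditional densities that are unknown and vary with $\xi$. If the conditional law of $\zeta$ is known, integrating it out leaves an $L$-Lipschitz integrand, and the additional factor disappears. We have not determined the exact order of $\Delta_n$ for each individual distribution. For that problem, Theorem 3.1 gives an upper bound only.

## References

[1] S. Ahmed and A. Shapiro, "The sample average approximation method for stochastic programs with integer recourse", Technical Report, Georgia Institute of Technology, 2002.

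[2] D.W.K. Andrews, "Empirical process methods in econometrics", in: *Handbook of Econometrics*, Vol. IV, North-Holland, Amsterdam 1994, 2247-2294.

[3] D. Bartl and S. Mendelson, "A uniform Dvoretzky-Kiefer-Wolfowitz inequality", arXiv:2312.06442, 2023.

[4] C.E. Blair and R.G. Jeroslow, "The value function of a mixed integer program: I", *Discrete Mathematics* 19(1977) 121-138.

[5] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford 2013.

[6] H. Cheng, Y. Zheng, M. Molinaro and A. Basu, "Sample complexity of stochastic optimization with integer variables", arXiv:2605.07239, 2026.

[7] S. Dirksen, S. Mendelson and A. Stollenwerk, "Sharp estimates on random hyperplane tessellations", *SIAM Journal on Mathematics of Data Science* 4(2022) 1396-1419.

[8] S. Dirksen and N.Q.D. Strachan, "A resolution of the Gaussian hyperplane tessellation conjecture on the sphere", arXiv:2508.05194, 2025.

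[9] R.M. Dudley, "Empirical and Poisson processes on classes of sets or functions too large for central limit theorems", *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 61(1982) 355-368.

[10] A. Eichhorn and W. Römisch, "Stochastic integer programming: limit theorems and confidence intervals", *Mathematics of Operations Research* 32(2007) 118-135.

[11] E. Giné and J. Zinn, "Some limit theorems for empirical processes", *The Annals of Probability* 12(1984) 929-989.

[12] V. Koltchinskii and D. Panchenko, "Empirical margin distributions and bounding the generalization error of combined classifiers", *The Annals of Statistics* 30(2002) 1-50.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer-Verlag, Berlin 1991.

[14] A. Maurer, "A vector-contraction inequality for Rademacher complexities", arXiv:1605.00251, 2016.

[15] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms", *Journal of Machine Learning Research* 4(2003) 839-860.

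[16] H.D. Nguyen, J. Westerhout and X. Guo, "On rates of convergence for sample average approximations without smoothness", arXiv:2604.25153, 2026.

[17] G.Ch. Pflug, A. Ruszczyński and R. Schultz, "On the Glivenko-Cantelli problem in stochastic programming: linear recourse and extensions", *Mathematics of Operations Research* 23(1998) 204-220.

[18] G.Ch. Pflug, A. Ruszczyński and R. Schultz, "On the Glivenko-Cantelli problem in stochastic programming: mixed-integer linear recourse", Preprint SC 97-04, Konrad-Zuse-Zentrum für Informationstechnik Berlin, 1997.

[19] M. Rudelson and R. Vershynin, "Combinatorics of random processes and sections of convex bodies", *Annals of Mathematics* 164(2006) 603-648.

[20] M. Talagrand, "The Glivenko-Cantelli problem", *The Annals of Probability* 15(1987) 837-870.

[21] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer-Verlag, Berlin 2014.

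[22] A.W. van der Vaart and J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer-Verlag, New York 1996.
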